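# Uniform Consistency of Cross-Validation for Ridge Regression over the Entire Real Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression is defined for every real regularization parameter apart from finitely many poles, but the consistency theory of cross-validation stops short of the first pole. We extend it to the whole line. If the trace in the denominator of generalized cross-validation (GCV) is evaluated slightly off the real axis, then the ratio of GCV to the prediction error tends to one uniformly over all real parameters. This includes parameters inside the sample spectrum and arbitrarily close to a pole. The only exception is a neighborhood of zero at the interpolation threshold. The bounds are nonasymptotic, need slightly more than four moments, and do not depend on the signal or on the extreme eigenvalues of the feature covariance. For unmodified GCV we prove an error bound governed by an observable quantity. We also show that it can be safely minimized up to the first pole, whereas minimizing it over the whole line can select a model with diverging risk. The consistency results extend to leave-one-out cross-validation.

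## 1 INTRODUCTION

Tuning ridge regression involves two choices: a criterion to minimize, and a range of the regularization parameter $\lambda$ to search. The usual criteria are leave-one-out cross-validation (LOOCV) and generalized cross-validation (GCV) (Golub et al., 1979). The range is a more delicate matter, because in high dimensions the best $\lambda$ can be negative. On the negative axis, the ridge path has a pole at minus each nonzero eigenvalue of the sample covariance.

Patil et al. (2021) proved that GCV and LOOCV track the prediction error uniformly over compact subintervals of $(\lambda_{\min},\infty)$, where
$$\lambda_{\min}=-(\sqrt\gamma-1)^2r_{\min}.$$
Here $\gamma$ is the limiting ratio of features to observations, and $r_{\min}$ is a lower bound on the population eigenvalues. Their theorem assumes a bounded signal and population eigenvalues bounded away from zero and infinity. Its range depends on an unknown quantity and stays a fixed distance from every pole.

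In this paper we determine what happens on the rest of the line. The contributions are as follows.

**1. Consistency on the whole line.** We introduce *shifted GCV*, which differs from GCV by a small, data-driven imaginary shift in the denominator. Away from the interpolation threshold, its relative error vanishes uniformly over all $\lambda$ that are not poles. Its minimizer therefore matches the oracle over the whole line, with no search range to specify.

**2. An observable bound for ordinary GCV.** For an arbitrary covariance and signal, the relative error of GCV is at most a negative power of $n$ times a quantity computed from the features, whenever this product is small. This contains the theorem of Patil et al. (2021).

**3. The limits of ordinary GCV tuning.** With a bounded signal-to-noise ratio, and away from the interpolation threshold, ordinary GCV tunes optimally on the full half-line to the right of the first pole. On the whole line it fails even for isotropic Gaussian data, so a modification is necessary.

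**4. LOOCV.** The first two results also hold for LOOCV.

## 2 RELATED WORK

**Ridge Error Analysis.** Kobak et al. (2020) and Wu and Xu (2020) showed that optimal regularization can be negative. Risk formulas covering negative values appear in Patil et al. (2024) and Cheng (2026). Among the poles, the risk depends on individual sample eigenvalues, so one cannot expect a deterministic curve to approximate it uniformly.

**Ridge Cross-Validation.** Hastie et al. (2022) proved uniform consistency for isotropic features, and Patil et al. (2021), the work closest to ours, treated general covariances. Patil et al. (2022) and Shinkyu (2026) allow misspecified responses. Han and Xu (2023) and Misiakiewicz and Saeed (2024) give nonasymptotic results for $\lambda\ge0$, and the latter bounds are multiplicative and dimension-free. Stark and Dörnemann (2026) obtain the rate $n^{-1/2}$ on compact subsets of $(0,\infty)$ under four moments. To our knowledge, no earlier result gives consistency up to the first pole or within the sample spectrum.

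**Sample Eigenvectors.** Near a pole, the ridge estimate is close in direction to a sample eigenvector. Ledoit and Péché (2011) expressed the population variance along sample eigenvectors, on average, through the squared modulus of a Stieltjes transform. Their formula motivates our denominator. Evaluating the empirical transform off the real axis is standard in covariance estimation (Bun et al., 2017). Lin and Pan (2024) and Nykyforchyn (2026) control individual eigenvectors through local laws for products of resolvents. Bao et al. (2021) and Cipolloni et al. (2023) prove equipartition principles for Wigner matrices, which our key lemma resembles.

**Our Work.** Three aspects set the analysis apart.

*No spectral regularity.* One argument covers the bulk, edges, gaps and outliers of the spectrum.

*Proof technique.* We compare the risk and the GCV numerator as the squared norms of two blocks of one null vector. The comparison is proved in a free probability model and transferred to the data with the concentration theorem of Brailovskaya and van Handel (2024), which builds on Bandeira et al. (2023). Linearization for such transfers goes back to Haagerup and Thorbjørnsen (2005), and our calculation with creation operators is in the spirit of Lehner (1999).

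*Scope.* The gain is in the range of $\lambda$ and in the assumptions on the covariance and signal. Our rates have small exponents. On compact sets of positive $\lambda$, the rates cited above are faster.

## 3 PROBLEM SETUP

Let $X\in\mathbb R^{n\times p}$ be the feature matrix and $y\in\mathbb R^n$ the response. For complex $\zeta$, write
$$K=XX^T/n,\qquad G(\zeta)=(K+\zeta I_n)^{-1},\qquad \widehat m(\zeta)=\operatorname{tr}[G(\zeta)]/n .$$

**Extended Ridge Regression.** Let $\mathcal D$ be the set of real $\lambda$ for which $K+\lambda I_n$ is invertible. It omits at most $n$ points. For $\lambda\in\mathcal D$, define
$$\alpha_\lambda=G(\lambda)y/\sqrt n,\qquad \widehat\beta_\lambda=X^T\alpha_\lambda/\sqrt n=(X^TX/n+\lambda I_p)^{+}X^Ty/n .$$
If $K$ is singular, the minimum-norm least squares fit is included as the limit $\lambda\to0$.

**Prediction Error.** In the linear model below, the out-of-sample error conditional on $(X,y)$ is
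$$\operatorname{err}(\lambda)=\sigma^2+\|\Sigma^{1/2}(\widehat\beta_\lambda-\beta_0)\|^2 .$$

**LOOCV and GCV.** The smoothing matrix is $I_n-\lambda G(\lambda)$, so the usual shortcut formulas read
$$\operatorname{loo}(\lambda)=\sum_{i=1}^n\frac{\alpha_{\lambda,i}^2}{G_{ii}(\lambda)^2},\qquad \operatorname{gcv}(\lambda)=\frac{\|\alpha_\lambda\|^2}{\widehat m(\lambda)^2}.$$

**Shifted LOOCV and GCV.** Let $f(\zeta)=\int(s+\zeta)^{-1}dF(s)$ for a probability measure $F$ on $\mathbb R$. At $\zeta=\lambda+\mathrm i\eta$ with $\eta>0$, we have $|f'|\le|\operatorname{Im}f|/\eta\le|f|/\eta$. Hence
$$\eta\mapsto\eta|f(\lambda+\mathrm i\eta)|\ \text{ is continuous and nondecreasing, from }F(\{-\lambda\})\text{ to }1. \tag{1}$$
For $f=\widehat m$ and $\lambda\in\mathcal D$, the square of this map is a nonconstant rational function. So for each $h\in(0,1)$ there is a unique $\eta=\eta_h(\lambda)>0$ with
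$$\eta\,|\widehat m(\lambda+\mathrm i\eta)|=h .$$
With this $\eta$, define
$$\operatorname{loo}_h(\lambda)=\sum_{i=1}^n\frac{\alpha_{\lambda,i}^2}{|G_{ii}(\lambda+\mathrm i\eta)|^2},\qquad \operatorname{gcv}_h(\lambda)=\frac{\|\alpha_\lambda\|^2}{|\widehat m(\lambda+\mathrm i\eta)|^2}.$$
The fitted model and the numerators are unchanged. The shift can be found by bisection from the eigenvalues of $K$.

**Goal of This Paper.** The risk is unbounded on $\mathcal D$, so we study the ratios of these four criteria to $\operatorname{err}(\lambda)$, uniformly in $\lambda$.

## 4 MAIN RESULTS

Section 4.1 lists the assumptions, Section 4.2 treats GCV, and Section 4.3 treats LOOCV.

### 4.1 Assumptions

Fix $q>4$ and $\mu,\Gamma<\infty$.

**Assumption 1** (Response distribution)**.** $y=X\beta_0+\varepsilon$, where $\beta_0$ is deterministic and $\varepsilon$ is independent of $X$. The $\varepsilon_i$ are independent, with mean $0$, variance $\sigma^2>0$ and $\mathbb E|\varepsilon_i/\sigma|^q\le\mu$.

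**Assumption 2** (Feature distribution)**.** $X=Z\Sigma^{1/2}$, where $\Sigma$ is deterministic and positive definite. The entries of $Z$ are independent, with mean $0$, variance $1$ and $\mathbb E|z_{ij}|^q\le\mu$.

**Assumption 3** (Aspect ratio)**.** $p\le\Gamma n$.

These assumptions are in force throughout. Unless stated otherwise, the constants $c,C>0$ depend only on $(q,\mu,\Gamma)$. Put
$$h_n=n^{-(q-4)/(144q)}.$$
Our finite-sample bounds all hold on one event $\Omega_n$, defined in Section 5, which satisfies
$$\mathbb P(\Omega_n)\ge1-Cn^{-(q-4)/4}.$$
Almost sure statements use the usual convention that the $z_{ij}$ and $\varepsilon_i/\sigma$ for different $n$ are read from one infinite array. Then $\Omega_n$ holds for all large $n$, almost surely.

Let $r_1\ge\dots\ge r_p$ be the eigenvalues of $\Sigma$, and set $r_j=0$ for $j>p$. For $\delta\in(0,1/2]$, define
$$\Lambda_\delta=\big\{\lambda\in\mathbb R:\ |\lambda|+r_{\lceil(1+\delta)n\rceil}\ge\delta\, r_{\lceil(1-\delta)n\rceil}\big\}.$$
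This set is all of $\mathbb R$ unless the population spectrum drops sharply near index $n$, which is what we mean by the interpolation threshold. In particular:

- If $p<(1-\delta)n$, then $\Lambda_\delta=\mathbb R$ for every $\Sigma$.
- If $p\ge(1+\delta)n$ and $r_1/r_p\le1/\delta$, then $\Lambda_\delta=\mathbb R$.
- In all cases, $\Lambda_\delta\supseteq\{|\lambda|\ge\delta r_1\}$.

### 4.2 GCV Versus Prediction Error

**Theorem 4.1** (Shifted GCV equals prediction error on the whole line)**.** *On $\Omega_n$, for all $\delta\in(0,1/2]$ and $h_n\le h\le c\delta^4$,*
$$\sup_{\lambda\in\mathcal D\cap\Lambda_\delta}\left|\frac{\operatorname{gcv}_h(\lambda)}{\operatorname{err}(\lambda)}-1\right|\le C\delta^{-1/2}h^{1/8}.$$

The following consequence is immediate.

**Corollary 4.2** (Optimal tuning without a search range)**.** *Let $p/n\to\gamma$. Suppose that $\gamma<1$, or that $\gamma>1$ and $r_1/r_p$ is bounded. Let $h\to0$ with $h\ge h_n$ eventually, for example $h=1/\log n$. Then*
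$$\sup_{\lambda\in\mathcal D}\left|\frac{\operatorname{gcv}_h(\lambda)}{\operatorname{err}(\lambda)}-1\right|\xrightarrow{a.s.}0 .$$
*If $\widehat\lambda$ minimizes $\operatorname{gcv}_h$ over $\mathcal D$ up to a factor $1+o(1)$, then $\operatorname{err}(\widehat\lambda)/\inf_{\mathcal D}\operatorname{err}\to1$ almost surely.*

Some exclusion at the threshold is unavoidable for this criterion. For Gaussian data with $p=n-1$, as $\lambda\to0$ the numerator of $\operatorname{gcv}_h$ diverges, while its denominator and the risk have finite limits.

The accuracy of ordinary GCV is governed by the observable quantity
$$\chi(\lambda)=\frac{\operatorname{tr}[G(\lambda)^2]/n}{\widehat m(\lambda)^2}\ \ge1 .$$

**Theorem 4.3** (Observable bound for ordinary GCV)**.** *On $\Omega_n$, every $\lambda\in\mathcal D$ with $h_n\chi(\lambda)\le c$ satisfies*
$$\left|\frac{\operatorname{gcv}(\lambda)}{\operatorname{err}(\lambda)}-1\right|\le Ch_n\chi(\lambda).$$

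**Range of $\lambda$.** Theorem 4.3 does not involve $\Lambda_\delta$, and $\lambda$ may lie in a spectral gap or beyond the last pole. When $K+\lambda I_n$ is positive definite, $\chi(\lambda)$ is at most its condition number. So if $r_1$ is bounded, GCV is consistent uniformly over $\lambda\ge-s_{\min}+\sqrt{h_n}$, where $s_{\min}$ is the smallest eigenvalue of $K$. Section S.9 deduces the theorem of Patil et al. (2021).

**Theorem 4.4** (Ordinary GCV tuning before and after the first pole)**.**

*(a) Suppose that $\Lambda_\delta=\mathbb R$ for a fixed $\delta$ and that $\beta_0^T\Sigma\beta_0/\sigma^2$ is bounded. Let $s_+$ be the smallest positive eigenvalue of $K$, and let $\widehat I=(-s_+,\infty)\cap\mathcal D$. If $\widehat\lambda$ minimizes $\operatorname{gcv}$ over $\widehat I$ up to a factor $1+o(1)$, then $\operatorname{err}(\widehat\lambda)/\inf_{\widehat I}\operatorname{err}\to1$ in probability.*

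*(b) Suppose that $Z$ and $\varepsilon$ are Gaussian, $\Sigma=I_p$, $\sigma=1$, $\|\beta_0\|$ is bounded, and $p/n\to\gamma>1$. If $\widehat\lambda$ minimizes $\operatorname{gcv}$ over $\mathcal D$ up to a factor $1+o(1)$, then $\operatorname{gcv}(\widehat\lambda)\to0$ and $\operatorname{err}(\widehat\lambda)\to\infty$ in probability.*

### 4.3 LOOCV Versus GCV

Let $\chi_*(\lambda)=\max_i[G(\lambda)^2]_{ii}/\widehat m(\lambda)^2$, so that $\chi\le\chi_*$.

**Theorem 4.5** (LOOCV equals GCV)**.** *On $\Omega_n$, for every $y\in\mathbb R^n$, $\lambda\in\mathcal D$ and $h\in[h_n,1)$,*
$$|\operatorname{loo}_h(\lambda)-\operatorname{gcv}_h(\lambda)|\le Ch_n\operatorname{gcv}_h(\lambda).$$
*If $h_n\chi_*(\lambda)\le c$, then also $|\operatorname{loo}(\lambda)-\operatorname{gcv}(\lambda)|\le Ch_n\chi_*(\lambda)\operatorname{gcv}(\lambda)$.*

**Corollary 4.6** (LOOCV equals prediction error)**.** *Theorem 4.1 and Corollary 4.2 hold for $\operatorname{loo}_h$. Theorem 4.3 holds for $\operatorname{loo}$, with $\chi_*$ in place of $\chi$.*

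## 5 PROOF OUTLINES

This section states the lemmas behind the theorems. All proofs are in the supplement.

**Ridge as a Null Vector.** For a real symmetric $d\times d$ matrix $A$, an $n\times d$ matrix $Y$, and $b,w\in\mathbb C$, set
$$H_w=\begin{pmatrix}A&Y^*\\ Y&-bI_n+wE_i\end{pmatrix},\qquad H=H_0,\qquad B=\begin{pmatrix}I_d&0\\0&-I_n\end{pmatrix},$$
where $E_i=e_ie_i^T$. For $\psi=(\theta,\omega)$ we have $\langle\psi,B\psi\rangle=\|\theta\|^2-\|\omega\|^2$.

**Lemma 5.1** (Null vector representation)**.** *Let $d=p+1$, $Y=[Z,\varepsilon/\sigma]/\sqrt n$ and $Q=[\Sigma^{-1/2},-\beta_0/\sigma]$. For $\lambda\in\mathcal D$ and $\kappa>0$, put*
$$\theta=\big(\Sigma^{1/2}(\beta_0-\widehat\beta_\lambda),\,\sigma\big),\qquad\omega=\kappa\alpha_\lambda .$$
*Then $\|\theta\|^2=\operatorname{err}(\lambda)$, and there is $t\in\mathbb R$ such that $H(\theta,\omega)=0$ for $A=\kappa Q^TQ+te_de_d^T$ and $b=\lambda/\kappa$.*

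It therefore suffices to show that, for the right $\kappa$, every approximate null vector of $H$ divides its mass almost equally between the two blocks.

**Free Equivalences.** Let $\ell_{ij}$, for $i\le n$ and $j\le d$, be the creation operators on the full Fock space over $\mathbb C^{nd}$. They satisfy $\ell_{ij}^*\ell_{kl}=\mathbf 1\{(i,j)=(k,l)\}I$, and the $\ell_{ij}+\ell_{ij}^*$ form a free semicircular family (Nica and Speicher, 2006). Define
$$Y_{\rm free}=n^{-1/2}\sum_{i,j}e_ie_j^T\otimes(\ell_{ij}+\ell_{ij}^*).$$
When $Y_{\rm free}$ replaces $Y$, scalar matrices are tensored with the identity.

**Lemma 5.2** (Free equipartition)**.** *Let $|u|=1$ with $v=-\operatorname{Im}u>0$, and put*
$$M=(A+u)^{-1},\qquad b=1/u-\operatorname{tr}[M]/n,\qquad S=u^2\operatorname{tr}[M^2]/n .$$
*Suppose that $h=\operatorname{Im}b>0$. Then $h\le v$, $|S|<1$ and $|b|\le1+\sqrt{d/n}$. With $Y=Y_{\rm free}$, every unit vector $\psi$ satisfies:*

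*(a) $|\langle\psi,B\psi\rangle|\le C\rho\,(1+\|H\psi\|^2/h^2)$, where $\rho=\min\{v,\ \sqrt h/(v|1-S|)\}$;*

*(b) $|1-uw|\le Ch^{-2}(\|H_w\psi\|+n^{-1/2})$ for all $|w|\le2$ and $i\le n$.*

**Transfer to the Data.** For $s\in[-1,1]$, let
$$\Phi(Y)=\min\{1,\ \inf\operatorname{spec}(sB+H_w^*H_w)\}.$$

**Lemma 5.3** (Uniform transfer)**.** *Let $d\le(\Gamma+1)n$, and let $\sqrt nY$ have independent entries satisfying the moment conditions of Assumption 2. Fix a real positive semidefinite $d\times d$ matrix $P$. With probability at least $1-Cn^{-(q-4)/4}$, we have $\|Y\|\le C$ and*
$$\Phi(Y)\ge\Phi(Y_{\rm free})-Ch_n^6$$
*simultaneously for all $A=\kappa P+te_de_d^T$ with $\kappa>0$ and $t\in\mathbb R$, and all $|b|\le n$, $|w|\le2$, $|s|\le1$, $i\le n$. For entries read from one infinite array, this holds for all large $n$ almost surely.*

We define $\Omega_n$ as the event on which this conclusion holds for the two choices
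$$(Y,P)=(Z/\sqrt n,\ \Sigma^{-1})\qquad\text{and}\qquad(Y,P)=([Z,\varepsilon/\sigma]/\sqrt n,\ Q^TQ).$$
We may assume that $n$ exceeds a constant, by taking $\Omega_n$ empty otherwise and enlarging $C$.

**Basic GCV Equivalence.** For $\zeta=\lambda+\mathrm i\eta$ with $\eta>0$, the equation
$$\frac1m=\zeta+\frac1n\sum_{j=1}^p\frac{r_j}{1+mr_j} \tag{2}$$
has a unique solution $m=m(\zeta)$ with $\operatorname{Im}m<0$. It has the form $\int(s+\zeta)^{-1}dF(s)$ for a probability measure $F$ (Silverstein and Bai, 1995), so (1) applies to it. Put
$$\kappa=1/|m|,\qquad u=\kappa m,\qquad v=-\operatorname{Im}u,\qquad A_0=\kappa\Sigma^{-1},\qquad b_0=\zeta/\kappa. \tag{3}$$
Equation (2) says that $b_0=1/u-\operatorname{tr}[(A_0+u)^{-1}]/n$. This is the setting of Lemma 5.2, with $\operatorname{Im}b_0=\eta|m|$. Write $S_0$ for the corresponding value of $S$.

**Lemma 5.4** (Diagonal equivalence)**.** *On $\Omega_n$, whenever $\eta|\widehat m(\zeta)|\ge h_n$, we have $\eta|m(\zeta)|\ge h_n/2$ and*
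$$\max_i|G_{ii}(\zeta)/m(\zeta)-1|\le Ch_n .$$
*This uses only the part of $\Omega_n$ that concerns $Z$ alone.*

**Lemma 5.5** (Nondegeneracy)**.** *If $\lambda\in\Lambda_\delta$, then $|1-S_0|\ge c\delta^2v^2$.*

**Lemma 5.6** (Basic GCV equivalence)**.** *Let $\lambda\in\mathcal D$ and $h=\eta|m(\zeta)|\ge h_n/2$, and put $N=\|\alpha_\lambda\|^2/|m(\zeta)|^2$. On $\Omega_n$,*
$$\frac{|\operatorname{err}(\lambda)-N|}{\operatorname{err}(\lambda)+N}\le Cv .$$
*If $\lambda\in\Lambda_\delta$, the left side is also at most $C\delta^{-1/2}h^{1/8}$.*

Lemma 5.4 replaces $m$ by observable denominators. The first bound in Lemma 5.6 then gives Theorem 4.3, and the second gives Theorem 4.1.

## 6 DISCUSSION

Away from the interpolation threshold, the numerator of GCV carries the information about the prediction error along the whole ridge path. The breakdown among the poles comes from the denominator, and a small complex shift repairs it. Indeed, in the setting of Corollary 4.2,
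$$\frac{\operatorname{gcv}(\lambda)}{\operatorname{err}(\lambda)}=(1+o(1))\,\frac{|\widehat m(\lambda+\mathrm i\eta_h(\lambda))|^2}{\widehat m(\lambda)^2}$$
uniformly wherever GCV is defined. So ordinary GCV is consistent along a sequence of parameters exactly when the observable ratio on the right tends to one.

Several questions remain open. We have not determined the optimal uniform rate. The transfer step uses independent entries and a linear model, and we do not treat nonlinear responses or $p/n\to\infty$. Finally, Theorem 4.4 concerns GCV only, and the behavior of unshifted LOOCV tuning among the poles is not settled here.

## SUPPLEMENT: COMPLETE PROOFS

Inner products are linear in the second argument.

### S.1 Proof of Lemma 5.1

The formula for $\|\theta\|^2$ is the definition of the risk. Since $X\widehat\beta_\lambda=\sqrt nK\alpha_\lambda$,
$$Y\theta=(y-X\widehat\beta_\lambda)/\sqrt n=\lambda\alpha_\lambda=b\omega .$$
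Also $Q\theta=-\widehat\beta_\lambda$, so the first $p$ coordinates of $A\theta$ equal $-\kappa\Sigma^{-1/2}\widehat\beta_\lambda$. Those of $Y^T\omega$ equal $\kappa Z^T\alpha_\lambda/\sqrt n=\kappa\Sigma^{-1/2}\widehat\beta_\lambda$. Since $\theta_d=\sigma\ne0$, we can choose $t$ so that the last coordinate of $A\theta+Y^T\omega$ vanishes as well. ∎

### S.2 Proof of Lemma 5.2

Put $a=\operatorname{tr}[MM^*]/n$. Since $\operatorname{Im}M=vMM^*$ and $\operatorname{Im}(1/u)=v$,
$$h=v(1-a).$$
Thus $h\le v\le1$, $|S|\le a<1$, and $|\operatorname{tr}M|/n\le\sqrt{d/n}$.

**An identity.** Define
$$L=n^{-1/2}\sum_{i,j}e_ie_j^T\otimes\ell_{ij},\qquad R=n^{-1/2}\sum_{i,j}e_je_i^T\otimes\ell_{ij}.$$
Then $Y_{\rm free}=L+R^*$. For scalar matrices $D$ of the appropriate size,
$$L^*DL=(\operatorname{tr}[D]/n)\,I,\qquad R^*DR=(\operatorname{tr}[D]/n)\,I. \tag{4}$$
So $L$ is an isometry, $\|E_iL\|=n^{-1/2}$ and $\|R^*M\|=\sqrt a$. The operator $T=uR^*ML^*$ has norm at most $\sqrt a$.

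Let $\psi=(\theta,\omega)$ be a unit vector. Write $g=(g_1,g_2)=H\psi$ and $\varphi=\omega-uL\theta$. The two block equations give
$$L^*\varphi=g_1-(A+u)\theta-R\omega,\qquad R^*\theta=g_2-L\theta+b\omega .$$
Apply $uR^*M$ to the first, substitute the second, and use (4) and $b+\operatorname{tr}[M]/n=1/u$. This yields
$$(I+T)\varphi=uR^*Mg_1-ug_2. \tag{5}$$
The right side has norm at most $2\|g\|$, and $\|(I+T)^{-1}\|\le2/(1-a)=2v/h$. Therefore
$$\big|\|\omega\|-\|\theta\|\big|\le\|\varphi\|\le4v\|g\|/h. \tag{6}$$

**Part (a).** Inequality (6) proves the bound with $v$ in place of $\rho$.

For the other bound, note that $H^*$ is obtained from $H$ by replacing $b$ with $\bar b$. Hence (5) also holds with $(u,M,g,T,\varphi)$ replaced by $(\bar u,M^*,H^*\psi,T',\varphi')$, where
$$T'=\bar uR^*M^*L^*,\qquad\varphi'=\omega-\bar uL\theta .$$
Put $x=\|g\|+h$. Since $\|H^*\psi\|\le\|g\|+2h$, both $\|(I+T)\varphi\|$ and $\|(I+T')\varphi'\|$ are at most $4x$. Also $\|\varphi\|,\|\varphi'\|\le\sqrt2$. Because $T$ is a contraction,
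$$\|(I+T^*)\varphi\|^2\le2\operatorname{Re}\langle\varphi,(I+T)\varphi\rangle\le12x,$$
and the same holds for $T',\varphi'$. By (4), $T'T^*=\bar SI$. Consequently
$$(\bar S-1)\langle\varphi',\varphi\rangle=\langle(I+T'^*)\varphi',T^*\varphi\rangle-\langle\varphi',(I+T^*)\varphi\rangle,$$
which has modulus at most $10\sqrt x$. On the other hand,
$$\bar u\langle\varphi',\varphi\rangle=\bar u\|\omega\|^2-2\operatorname{Re}\langle\omega,L\theta\rangle+u\|\theta\|^2,$$
whose imaginary part is $v(\|\omega\|^2-\|\theta\|^2)$. Hence
$$|\langle\psi,B\psi\rangle|\le\frac{10\sqrt x}{v|1-S|}\le\frac{C\sqrt h}{v|1-S|}\Big(1+\frac{\|g\|^2}{h^2}\Big).$$

**Part (b).** We have $h\|\omega\|^2=|\operatorname{Im}\langle\psi,H\psi\rangle|\le\|g\|$. Together with (6), this gives
$$1\le3\|\omega\|^2+2\|\varphi\|^2\le3\|g\|/h+32\|g\|^2/h^2,$$
so $\|g\|\ge h/8$.

Now write $f=H_w\psi$, so that $g=(f_1,f_2-wE_i\omega)$. The bound just proved implies
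$$h/8\le\|f\|+2\|E_i\omega\|. \tag{7}$$
By (5),
$$(I+T)(\varphi-uwE_i\omega)=uR^*Mf_1-uf_2-uwTE_i\omega .$$
Since $\|TE_i\|\le n^{-1/2}$, it follows that $\|\varphi-uwE_i\omega\|\le4(\|f\|+n^{-1/2})/h$. Applying $E_i$ and using $\|E_iL\|=n^{-1/2}$ gives
$$|1-uw|\,\|E_i\omega\|\le5(\|f\|+n^{-1/2})/h .$$
Multiply (7) by $|1-uw|\le3$ and substitute this bound. ∎

### S.3 Proof of Lemma 5.3

We use the following case of the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2).

*Let $W=W_0+\sum_k\xi_kW_k$, where the $W_k$ are deterministic Hermitian $N\times N$ matrices, $N\ge2$, and the $\xi_k$ are independent, real, centered and of unit variance. Let $W_{\rm free}=W_0\otimes I+\sum_kW_k\otimes s_k$ for a free semicircular family $(s_k)$. Let $\sigma_W^2=\|\sum_{k\ge1}W_k^2\|$, let $v_W^2$ be the norm of the covariance matrix of the entries of $W$, and suppose that $\|\xi_kW_k\|\le R_W$ almost surely for all $k$. Then, for $x\ge0$, with probability at least $1-2Ne^{-x}$ every eigenvalue of $W$ lies within*
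$$C\big\{(v_W\sigma_W)^{1/2}(\log N)^{3/4}+v_Wx^{1/2}+R_W^{1/3}\sigma_W^{2/3}x^{2/3}+R_Wx\big\}$$
*of $\operatorname{spec}(W_{\rm free})$, where $C$ is universal.*

The bound does not depend on $W_0$. This is why we need no bound on $A$.

**Step 1: truncation.** Write $\xi_{ij}=\sqrt nY_{ij}$ and $U=\sqrt n\,h_n^{36}$. The event $\max|\xi_{ij}|\le U$ fails with probability at most $nd\mu U^{-q}\le Cn^{-(q-4)/4}$. For one infinite array, the probability that it fails for some $n\in[2^k,2^{k+1})$ is at most $C2^{-k(q-4)/4}$, which is summable.

Let $\sqrt n\widetilde Y_{ij}$ be $\xi_{ij}\mathbf 1\{|\xi_{ij}|\le U\}$, centered and scaled to unit variance. Truncation changes the mean by at most $CU^{1-q}$ and the variance by at most $CU^{2-q}$. So on the above event,
$$\|Y-\widetilde Y\|\le C\sqrt n\,U^{3-q}=Ch_n^{36(q+3)}. \tag{8}$$

We apply the cited theorem to matrices of size at most $Cn$ whose random part consists of at most two copies of $\widetilde Y$ and their transposes, in disjoint blocks. For these, $\sigma_W\le C$, $v_W\le2n^{-1/2}$ and $R_W\le Ch_n^{36}$. With $x=h_n^{-9}$, the distance in the theorem is at most $\Delta=Ch_n^6$, and the failure probability is at most $Cn\exp(-h_n^{-9})$. Since $\|Y_{\rm free}\|\le1+\sqrt{d/n}$ by (4), a first application gives $\|\widetilde Y\|\le C$.

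**Step 2: fixed parameters.** Fix $(A,b,w,s,i)$ and put $D=sB-\Phi(Y_{\rm free})I$. Then $\|D\|\le2$, and $D+H_w^*H_w\succeq0$ in the free model. For $0<\tau\le2$, consider
$$W_\tau=\begin{pmatrix}D+\tau I&H_w^*\\H_w&-I\end{pmatrix}.$$
For real $x$ with $|x|\le\tau/6$, the Schur complement of the lower right block of $W_\tau-xI$ is
$$\frac{D+H_w^*H_w}{1+x}+\frac{xD}{1+x}+(\tau-x)I .$$
In the free model this is at least $(\tau-4|x|)I\succeq\tau I/3$. So the free spectrum of $W_\tau$ avoids $[-\tau/6,\tau/6]$.

Apply the cited theorem at each $\tau\in\{12\Delta,13\Delta,\dots\}\cap(0,2]$. At these points the spectrum of $W_\tau(\widetilde Y)$ avoids $[-\Delta,\Delta]$. Hence $W_\tau(\widetilde Y)$ is invertible for every $\tau\in[12\Delta,2]$. Equivalently, $D+H_w^*H_w$ formed with $\widetilde Y$ has no eigenvalue in $[-2,-12\Delta]$. It has none below $-2$, so
$$\Phi(\widetilde Y)\ge\Phi(Y_{\rm free})-12\Delta. \tag{9}$$

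**Step 3: continuity.** Let $J=(A+\mathrm i)^{-1}$. We claim that, for matrices or operators $Y$ of norm at most $C$, the function $\Phi$ is Lipschitz in $(J,b,w,s,Y)$ in operator norm, with a constant independent of $A$.

Since $|\Phi|\le1$, it suffices to treat small perturbations. Because of the cap at $1$, only unit vectors $\psi=(\theta,\omega)$ with $\|H_w\psi\|^2\le2$ matter. The claim for $(b,w,s,Y)$ follows by using the same test vector.

For $J$, note that $f=(A+\mathrm i)\theta$ has norm at most $C$ for such $\psi$. Given $J'=(A'+\mathrm i)^{-1}$, put $\theta'=J'f$. Then
$$\|A'\theta'-A\theta\|=\|\theta'-\theta\|\le C\|J'-J\|.$$
The normalized test vector $(\theta',\omega)$ shows that $\Phi$ increases by at most $C\|J'-J\|$. The claim follows by symmetry.

**Step 4: a net.** Put $J_\kappa=(\kappa P+\mathrm i)^{-1}$ and $f_\kappa=J_\kappa e_d/\|J_\kappa e_d\|$. By the Sherman–Morrison formula, every $J$ in the family has the form
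$$J=J_\kappa+z f_\kappa f_\kappa^T,\qquad |z|=\|J-J_\kappa\|\le2 .$$
Work in a real eigenbasis of $P$, and let $\kappa$ run over $(0,\infty)$. Each diagonal entry of $J_\kappa$ traces an arc of length at most $\pi/2$. Each nonzero coordinate of $f_\kappa$ has an argument of total variation at most $\pi/2$. Its squared modulus is a rational function of $\kappa^2$ of degree at most $d$, with values in $[0,1]$. So its modulus has at most $2d$ monotone pieces and total variation at most $2d$.

The curve $\kappa\mapsto(J_\kappa,f_\kappa)$ therefore has length at most $Cd^2$, whatever $P$ is. Hence the set of parameters $(J,b,w,s,i)$ contains a $1/n$-net of size at most $n^C$.

A union bound gives (9) on this net, with failure probability at most $n^C\exp(-h_n^{-9})$, which is summable. Step 3, applied to both $\widetilde Y$ and $Y_{\rm free}$, extends (9) to all parameters at a cost of $C/n$. Step 3 and (8) then replace $\widetilde Y$ by $Y$. ∎

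### S.4 Proof of Lemma 5.4

First suppose that $\eta|m(\zeta)|\ge h_n/2$. Use (3) with $Y=Z/\sqrt n$, $A=A_0$ and $b=b_0$, and put
$$\omega=\kappa G(\zeta)e_i,\qquad\theta=-A_0^{-1}Y^T\omega,\qquad w=1/(\kappa G_{ii}(\zeta)).$$
Here $G_{ii}(\zeta)\neq0$ because its imaginary part is negative. Since $Y\Sigma Y^T=K$, we have $Y\theta-b_0\omega=-e_i=-wE_i\omega$. So $H_w(\theta,\omega)=0$.

If $|w|\le2$, Lemma 5.3 with $s=0$ supplies a unit vector $\psi$ in the free model with $\|H_w\psi\|\le Ch_n^3$. Since $uw=m/G_{ii}$, Lemma 5.2(b) gives the implication
$$|m/G_{ii}|\le2\quad\Longrightarrow\quad|1-m/G_{ii}|\le Ch_n<1/2 .$$
By (1), this implication holds on the whole vertical ray above $\zeta$. Along the ray, $m/G_{ii}$ is continuous and tends to $1$ at infinity. Hence the conclusion holds at $\zeta$. Inverting the ratio gives the stated bound, and averaging over $i$ gives $|\widehat m/m-1|\le Ch_n$.

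It remains to exclude the case $\eta|\widehat m(\zeta)|\ge h_n$ and $\eta|m(\zeta)|<h_n/2$. In that case, choose $\eta'>\eta$ with $\eta'|m(\lambda+\mathrm i\eta')|=h_n/2$. The first part gives $\eta'|\widehat m(\lambda+\mathrm i\eta')|<h_n$, which contradicts (1) for $\widehat m$. ∎

### S.5 Proof of Lemma 5.5

Put $g_j=u/(\kappa/r_j+u)$ for $j\le p$. Then
$$S_0=\frac1n\sum_jg_j^2,\qquad a=\frac1n\sum_j|g_j|^2<1,\qquad \zeta m=1-\frac1n\sum_jg_j .$$
Direct calculation gives $|\operatorname{Im}g_j|=v|g_j(1-g_j)|$ and $r_j/\kappa=|g_j|/|1-g_j|$. Therefore
$$\operatorname{Re}(1-S_0)=1-a+\frac2n\sum_j(\operatorname{Im}g_j)^2\ge v^2\vartheta,\qquad\vartheta:=1-a+\frac1n\sum_j|g_j(1-g_j)|^2 .$$
It suffices to show that $\vartheta\le c\delta^2$, for small $c$, forces $\lambda\notin\Lambda_\delta$.

Let $\pi_j\in\{0,1\}$ be nearest to $g_j$, and let $k=\sum_j\pi_j$. Since $|g_j-\pi_j|\le2|g_j(1-g_j)|$,
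$$\frac1n\sum_j|g_j-\pi_j|^2\le4\vartheta .$$
As $1-\vartheta\le a<1$, the triangle inequality in $\ell_2$ gives $|k/n-1|\le C\sqrt\vartheta$. The Cauchy–Schwarz inequality and $p\le\Gamma n$ then give
$$|\lambda|/\kappa\le|\zeta m|\le C\sqrt\vartheta .$$

All but $4\sqrt\vartheta\,n$ indices satisfy $|g_j-\pi_j|\le\vartheta^{1/4}\le1/2$. For these indices, $r_j\ge\kappa/(2\vartheta^{1/4})$ if $\pi_j=1$, and $r_j\le2\vartheta^{1/4}\kappa$ if $\pi_j=0$. Since $C\sqrt\vartheta<\delta$, counting indices yields
$$r_{\lceil(1-\delta)n\rceil}\ge\kappa/(2\vartheta^{1/4}),\qquad r_{\lceil(1+\delta)n\rceil}\le2\vartheta^{1/4}\kappa .$$
Hence
$$|\lambda|+r_{\lceil(1+\delta)n\rceil}\le C\sqrt\vartheta\,r_{\lceil(1-\delta)n\rceil}<\delta\, r_{\lceil(1-\delta)n\rceil}.\qquad∎$$

### S.6 Proof of Lemma 5.6

Take $\kappa,u,v$ from (3), and take $Y$, $A$ and $\psi=(\theta,\omega)$ from Lemma 5.1. Then
$$\langle\psi,B\psi\rangle=\operatorname{err}(\lambda)-N,\qquad\|\psi\|^2=\operatorname{err}(\lambda)+N .$$
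Define $b$, $S$ and $\rho$ from $(A,u)$ as in Lemma 5.2, and form $H$ with this $b$.

The leading $p\times p$ block of $A$ is $A_0$. By eigenvalue interlacing and integration by parts, $|\operatorname{tr}f(A)-\operatorname{tr}f(A_0)|\le\int|f'|$ for smooth $f$ vanishing at infinity. Taking $f(x)=(x+u)^{-1}$ and $f(x)=(x+u)^{-2}$ gives
$$|b-b_0|\le\frac{\pi}{nv},\qquad|S-S_0|\le\frac4{nv^2}. \tag{10}$$
Since $v\ge h\ge h_n/2$, the first bound is at most $h/2$. Thus $h'=\operatorname{Im}b$ lies in $[h/2,3h/2]$, and Lemma 5.1 gives
$$\|H\psi\|=|b-\lambda/\kappa|\,\|\omega\|\le3h'\|\psi\| .$$

Let $C_1\ge2$ be the constant in Lemma 5.2(a), and take $s=\pm h'^2/(C_1\rho)$. Then $|s|\le1$, because $\rho\ge h'/2$. Lemma 5.2(a) says that $\Phi(Y_{\rm free})\ge-h'^2$ for both signs. Lemma 5.3 is uniform in its parameters, so it applies to the data-dependent $(A,b,s)$ and yields
$$|s|\,|\langle\psi,B\psi\rangle|\le\|H\psi\|^2+(h'^2+Ch_n^6)\|\psi\|^2\le Ch'^2\|\psi\|^2 .$$
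That is, $|\langle\psi,B\psi\rangle|\le C\rho\|\psi\|^2$. The first claim follows from $\rho\le v$.

Now let $\lambda\in\Lambda_\delta$. If $v\le\delta^{-1/2}h^{1/8}$, the second claim follows from the first. Otherwise $\delta^2v^4>\sqrt h\ge\sqrt{h_n/2}$. Since $n\sqrt{h_n}\to\infty$, Lemma 5.5 and (10) give $|1-S|\ge c\delta^2v^2$. Hence
$$\rho\le\frac{C\sqrt h}{\delta^2v^3}\le C\delta^{-1/2}h^{1/8}.\qquad∎$$

### S.7 Proofs of Theorems 4.1, 4.3 and 4.5

**Shifted criteria.** Take $h\in[h_n,1)$ and $\zeta=\lambda+\mathrm i\eta_h(\lambda)$. By Lemma 5.4, $\widehat m(\zeta)$ and every $G_{ii}(\zeta)$ equal $m(\zeta)(1+O(h_n))$. So both $\operatorname{gcv}_h(\lambda)$ and $\operatorname{loo}_h(\lambda)$ equal $N(1+O(h_n))$, for any $y$. This proves the first part of Theorem 4.5.

Also $h_n/2\le\eta|m(\zeta)|\le2h$. For $\lambda\in\Lambda_\delta$, the second bound in Lemma 5.6 is therefore at most $C\delta^{-1/2}h^{1/8}$. This is below $1/2$ when $h\le c\delta^4$. Hence $N/\operatorname{err}(\lambda)=1+O(\delta^{-1/2}h^{1/8})$, which proves Theorem 4.1.

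**Ordinary criteria.** For $\lambda\in\mathcal D$ and $\zeta=\lambda+\mathrm i\eta$, the spectral theorem gives
$$|\widehat m(\zeta)-\widehat m(\lambda)|\le\eta\operatorname{tr}[G(\lambda)^2]/n,\qquad|G_{ii}(\zeta)-G_{ii}(\lambda)|\le\eta\,[G(\lambda)^2]_{ii}. \tag{11}$$
Suppose that $h_n\chi\le c$, and choose $\eta=2h_n/|\widehat m(\lambda)|$. Then $|\widehat m(\zeta)/\widehat m(\lambda)-1|\le2h_n\chi\le1/2$, so $\eta|\widehat m(\zeta)|\ge h_n$. By Lemma 5.4 and $\chi\ge1$,
$$m(\zeta)=\widehat m(\lambda)(1+O(h_n\chi)).$$
Since $\widehat m(\lambda)$ is real, $v=O(h_n\chi)$. Moreover $N=\operatorname{gcv}(\lambda)(1+O(h_n\chi))$. The first bound in Lemma 5.6 now proves Theorem 4.3.

If $h_n\chi_*\le c$, then Lemma 5.4 and the second inequality in (11) give $G_{ii}(\lambda)=\widehat m(\lambda)(1+O(h_n\chi_*))$ for all $i$. This completes the proof of Theorem 4.5. ∎

### S.8 Proof of Theorem 4.4

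Here constants may also depend on the fixed quantities in the statement.

**Part (a).** Rescale so that $\sigma=1$, and fix a large integer $k$. Let $\Pi_0$ be the projection onto $\ker K$, and let $\Pi_x=\mathbf 1\{0<K\le x\}$ for $x>0$. We first show that, with probability at least $1-C/k-o(1)$,
$$\|\Pi_xy\|^2\ge k^{-3}\operatorname{rank}(\Pi_x)\quad\text{for all }x\ge0. \tag{12}$$

Condition on an $X$ for which Lemma 5.4 holds. For a fixed projection $\Pi$ of rank $j$, the variable $\|\Pi y\|^2$ has mean $j+\|\Pi X\beta_0\|^2$, and its variance is at most $C$ times its mean. By Chebyshev's inequality it is at least $j/2$, except with probability $C/j$. Apply this to $\Pi_0$ if its rank is at least $k$, and to the spans of the eigenvectors of the $k,2k,4k,\dots$ smallest positive eigenvalues. Except with probability $C/k$, every $\Pi_x$ of rank at least $k$ then satisfies $\|\Pi_xy\|^2\ge\operatorname{rank}(\Pi_x)/4$.

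If $0<\operatorname{rank}(\Pi_x)<k$, the range of $\Pi_x$ contains the eigenspace of some $s\in\{0,s_+\}$ of multiplicity less than $k<nh_n$. Fix a unit eigenvector $f$ for each such $s$. By (1), there is $\eta$ with $\eta|\widehat m(-s+\mathrm i\eta)|=h_n$. Lemma 5.4 then gives
$$f_i^2\le\eta\,|\operatorname{Im}G_{ii}(-s+\mathrm i\eta)|\le2h_n\quad\text{for all }i.$$
By the Berry–Esseen theorem, $\mathbb P(|f^Ty|\le1/k\mid X)\le C(1/k+\sqrt{h_n})$. This proves (12).

For $\lambda\in\widehat I$,
$$G(\lambda)^2=\lambda^{-2}\Pi_0+\int_{s_+}^\infty2(x+\lambda)^{-3}\,\Pi_x\,dx,$$
where the first term is absent if $\Pi_0=0$. All the weights are positive, so (12) implies $\operatorname{tr}[G(\lambda)^2]/n\le k^3\|\alpha_\lambda\|^2$. With $\zeta=\lambda+\mathrm i\eta_{h_n}(\lambda)$, this and (11) give
$$\chi(\lambda)\le k^3\operatorname{gcv}(\lambda),\qquad\left|\frac{\widehat m(\lambda)}{\widehat m(\zeta)}-1\right|\le k^3h_n\operatorname{gcv}_{h_n}(\lambda).$$
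Work on $\Omega_n$. By the first inequality and Theorem 4.3, $\operatorname{gcv}/\operatorname{err}\to1$ uniformly on $\{\lambda\in\widehat I:\operatorname{gcv}(\lambda)\le k\}$. By the second and Theorem 4.1, the same holds on $\{\lambda\in\widehat I:\operatorname{err}(\lambda)\le k\}$.

Letting $\lambda\to\infty$ shows that $\inf_{\widehat I}\operatorname{gcv}\le\|y\|^2/n$ and $\inf_{\widehat I}\operatorname{err}\le1+\beta_0^T\Sigma\beta_0$. Both are at most $k/2$, except with probability $C/k$. So the two sets contain the near-minimizers of $\operatorname{gcv}$ and $\operatorname{err}$, respectively. It follows that $\operatorname{err}(\widehat\lambda)\le(1+o(1))\inf_{\widehat I}\operatorname{err}$ with probability at least $1-C/k-o(1)$. Since $k$ is arbitrary, part (a) follows.

**Part (b).** Almost surely $K$ has simple eigenvalues $s_j$, with unit eigenvectors $f_j$. Given $X$, the variables $c_j=f_j^Ty$ are independent Gaussians of unit variance. Their squared means sum to $\|X\beta_0\|^2$, which is at most $Cn$ with probability tending to one. At least half of the means are then bounded by a constant, so $\min_j|c_j|=O_{\mathbb P}(1/n)$. As $\lambda\to-s_j$, we have $\operatorname{gcv}(\lambda)\to nc_j^2$. Thus $\operatorname{gcv}(\widehat\lambda)=O_{\mathbb P}(1/n)$.

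Let $D=\min_j|s_j+\widehat\lambda|$. Since $|\widehat m(\widehat\lambda)|\le1/D$,
$$\operatorname{gcv}(\widehat\lambda)\ge\frac{\|y\|^2}{n}\cdot\frac{D^2}{(D+\|K\|)^2},$$
so $D\to0$ in probability. The extreme eigenvalues of $K$ converge to the endpoints of $[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$ (Bai and Yin, 1993). Hence $-\widehat\lambda$ lies within $o_{\mathbb P}(1)$ of this interval.

Split the interval into $k$ equal pieces. The limiting Marchenko–Pastur density is positive inside the interval and vanishes like a square root at its endpoints, so each piece has mass at least $ck^{-3/2}$. With probability tending to one, the sum of $c_j^2/n$ over the eigenvalues in each piece is therefore at least $ck^{-3/2}$. Using the piece nearest to $-\widehat\lambda$,
$$\|\widehat\beta_{\widehat\lambda}\|^2=\frac1n\sum_j\frac{s_jc_j^2}{(s_j+\widehat\lambda)^2}\ge c\sqrt k .$$
Since $k$ is arbitrary and $\|\beta_0\|$ is bounded, $\operatorname{err}(\widehat\lambda)\to\infty$ in probability. ∎

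### S.9 Recovering the Theorem of Patil et al. (2021)

Assume in addition that the entries are i.i.d., $p/n\to\gamma\in(0,\infty)$, $\sigma$ is fixed, $\|\beta_0\|$ is bounded, and $0<r_{\min}\le r_j\le r_{\max}$ for $j\le p$. Fix $\epsilon>0$, and put $V(\lambda)=\|G(\lambda)\|/|\widehat m(\lambda)|$. Then
$$\chi\le\chi_*\le V^2,\qquad\operatorname{gcv}\le V^2\|y\|^2/n .$$
We show that, almost surely for large $n$, $V$ is bounded on $\lambda\ge\lambda_{\min}+\epsilon$.

If $\gamma\ge1$, the Bai–Yin theorem and $K\succeq r_{\min}ZZ^T/n$ show that $K+\lambda I_n$ is positive definite with bounded condition number. This bounds $V$.

If $\gamma<1$, the same theorem bounds $\|\lambda G(\lambda)\|$, so it remains to bound $\lambda\widehat m(\lambda)$ from below. We have
$$\lambda\widehat m(\lambda)=1-\frac1n\sum_{j=1}^p\frac{s_j}{s_j+\lambda},$$
where the $s_j$ are the eigenvalues of $X^TX/n\succeq r_{\min}Z^TZ/n$. For $\lambda>0$ this is at least $1-p/n$. For $\lambda<0$, each summand decreases in both $s_j$ and $\lambda$. So, uniformly in $\lambda$, the limit inferior is at least
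$$1-\gamma\int\frac{x}{x-(1-\sqrt\gamma)^2}\,dF_\gamma(x)=1-\sqrt\gamma>0,$$
where $F_\gamma$ is the Marchenko–Pastur law.

Theorem 4.3 and Corollary 4.6 now give
$$\sup_{\lambda\ge\lambda_{\min}+\epsilon}\big(|\operatorname{gcv}(\lambda)-\operatorname{err}(\lambda)|+|\operatorname{loo}(\lambda)-\operatorname{err}(\lambda)|\big)\xrightarrow{a.s.}0,$$
with $\lambda=0$ included by continuity.

The noiseless case follows by taking $\sigma\downarrow0$ along a sequence and passing to the limit superior of the corresponding events $\Omega_n$. This is valid because neither our constants nor the truncation event depend on $\sigma$, and for each $\lambda\in\mathcal D$ the criteria and the risk are continuous in $\sigma$. ∎
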